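\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\renewcommand{\phi}{\varphi}

\begin{document}

\begin{center}
{\Large\textbf{On the Cost of Large-Scale Adaptation\\[2pt] in Sequential Monte Carlo Methods}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Adaptive Sequential Monte Carlo (SMC) methods tune their Markov kernels on the particles that those kernels then move. Beskos, Jasra, Kantas and Thi\'ery \cite{bjkt} proved that this is asymptotically free when the number $d$ of tuned parameters is fixed. From a first-order calculation for one step, they suggested that $N\asymp d$ particles should suffice when $d$ is large. We determine the cost of adaptation for the complete algorithm, for kernels that are tuned through the law of a random input, such as random walk Metropolis. For an arbitrary tuning rule, adaptation adds an error of order at most $\sqrt{H/N}$, where $H$ is the Kullback--Leibler divergence between the tuned and the ideal inputs of a \emph{single} particle. Hence every rule with $H\to0$ has the central limit theorem of the ideally tuned algorithm, whatever its complexity and its rate of convergence. For rules based on $d$ empirical averages, the error is of order $N^{-1/2}+\sqrt d/N$. The method is therefore consistent for $d=o(N^2)$, has the Monte Carlo rate for $d=\OO(N)$, and has the ideal central limit theorem for $d=o(N)$. All three thresholds are sharp and none needs a mixing assumption. When the ideal kernels contract, we also obtain bounds that are uniform in time. Finally, the rule $N\asymp d$ fails for the autoregressive kernel for which it was suggested: one step from an exact sample can leave a bias of order one.
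\end{abstract}

\section{Introduction}

SMC samplers \cite{chopin,ddj} approximate a sequence of distributions $\eta_0,\dots,\eta_n$, and their normalising constants, by weighting, resampling and moving $N$ particles. Much of their appeal is that the particles can be used to tune the moves. A random walk Metropolis (RWM) proposal, for instance, is routinely scaled by the empirical variances or the empirical covariance of the population. In Bayesian inverse problems many quantities are tuned in this way \cite{bjms,kantas}. The Navier--Stokes experiment of \cite{bjkt} adapts about $500$ statistics with $500$ particles.

A tuned kernel preserves the target, but it need not preserve the law of a particle that helped to tune it. This is a form of overfitting, and the question is how much tuning $N$ particles can bear. When the number $d$ of tuned parameters is fixed and $N\to\infty$, \cite[Theorem 4.4]{bjkt} shows, under differentiability conditions, that the adaptive algorithm has the asymptotic variance of the \emph{perfect} algorithm, which uses the limiting parameters. For large $d$, \cite[Section 6.2.3]{bjkt} considers one move from an exact sample of a Gaussian product. The linear term of a Taylor expansion is estimated there as $\OO(\sqrt d/N+d/N^{3/2})$, which suggests taking $N$ of order $d$. The residual of the expansion and the sequential algorithm itself are left open.

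The later results that we know of do not cover this regime. Consistent variance estimators \cite{du} and a central limit theorem (CLT) for learned transport maps \cite{arbel} are obtained for a fixed parametric family. The experiments of \cite{arbel} use separate sets of particles to prevent overfitting. The finite-sample bounds of \cite{giraud,lefay,marion,schweizer} concern kernels that are prescribed for each target, although \cite{giraud,marion} also select the targets adaptively. General perturbation theory \cite{gerber} bounds the error by, essentially, the distance between the tuned and the ideal kernels. That distance is typically of order $\sqrt{d/N}$, and so is the bound given by uniform convergence over a $d$-dimensional family. Neither bound tends to zero when $N\asymp d$.

\subsection{Results and Structure}

We study \emph{mixture kernels}. A particle draws an input $u$ from a law $q$ and then applies a kernel $K_u$ that preserves the target for every $u$. Only $q$ is tuned. The usual RWM kernel has this form, with $u$ the proposed increment, so the algorithm needs no modification. Throughout, the targets are given in advance, resampling is multinomial and the potentials are bounded.

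The first part of the article makes no mixing assumption. Let $H_n$ be the Kullback--Leibler divergence between the tuned and the ideal input laws, summed over the $n$ steps. Theorem \ref{thm:main} shows that, for \emph{every} tuning rule, the error is the martingale that governs the perfect algorithm plus a remainder of order $\sqrt{H_n/N}$. This improves on the perturbation bound by a factor $N^{-1/2}$. It gives a weak law of large numbers (WLLN) when $H_n=o(N)$ and the perfect CLT when $H_n\to0$. The rule may be discontinuous or nonparametric, and no sample splitting is needed.

For rules based on $d$ summary statistics, the tuning errors feed back into later tuning errors. Theorem \ref{thm:large} controls this feedback and gives
\begin{equation}\label{eq:law}
\eta_n^N(\phi)-\eta_n(\phi)=\OP\Big(\frac1{\sqrt N}+\frac{\sqrt d}{N}\Big).
\end{equation}
This proves the rule $N\asymp d$ of \cite{bjkt} for mixture kernels, for general targets and for the complete algorithm. For sub-Gaussian statistics \eqref{eq:law} holds up to $d=o(N^2)$. Thus the method can remain consistent with far more tuned parameters than particles, even though the tuned proposal may then be nearly singular with respect to the ideal one. Proposition \ref{prop:sharp} shows that the term $\sqrt d/N$ is attained.

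The second part lets the horizon grow. It assumes a contraction property of the \emph{ideal} kernels only, which follows from a spectral gap. The error bounds are then uniform in time and hold for unbounded test functions. The perfect CLT holds for expectations when $N\gg d\,n^{2/r}$, where $r$ measures the available moments, and for the normalising constant when $N\gg nd$. The last condition is sharp. These results cover RWM with the raw empirical covariance on log-concave targets of growing dimension.

Some restriction on the kernels is necessary. The autoregressive kernel analysed in \cite[Section 6.2.3]{bjkt} uses the tuned parameters in its acceptance ratio. We keep that example and make one \emph{untuned} coordinate non-Gaussian. The bias is then of order $d/N$, and the algorithm is inconsistent when $N\asymp d$ (Proposition \ref{prop:pcn}).

The main idea is as follows. The standard error decomposition of SMC \cite{delmoral} is not a martingale under adaptation, because each local error is propagated by kernels that depend on it. For mixture kernels it is an average of martingales, indexed by one sequence of inputs, and only the averaging law depends on the particles. Bounding such an average by a relative entropy is the PAC-Bayes method \cite{mcallester,seldin}, which is also used in adaptive data analysis \cite{russo}. For $d>N$ we add a product inequality for the families of the genealogical tree; grouping particles by their initial ancestor comes from \cite{chan,lee}. The second part borrows the use of $L^s$ contraction from \cite{schweizer} and the propagation of a warm start from \cite{marion}.

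Section \ref{sec:algo} describes the algorithm and Section \ref{sec:ex} gives examples. Sections \ref{sec:fixed} and \ref{sec:time} contain the two parts of the theory. Section \ref{sec:app} verifies the assumptions and states the lower bounds, which are proved in the appendix. Section \ref{sec:summ} lists open questions.

\section{Algorithm and Notations}\label{sec:algo}

\subsection{Notations and definitions}

All spaces are standard Borel. For a measure $\mu$, a kernel $K$ and a function $f$ we use the usual notations $\mu(f)$, $\mu K$ and $Kf$. The Euclidean norm is $|\cdot|$. If $q'$ and $q$ are probability measures and $w=dq'/dq$, then
\[
\KL(q'\,|\,q)=q(w\log w),\qquad \chi(q'\,|\,q)=\{q((w-1)^2)\}^{1/2}.
\]
Both are infinite if there is no density. For every bounded measurable $\psi$,
\begin{align}
q'(\psi^2)&\le \KL(q'\,|\,q)+\log q(e^{\psi^2}),\label{eq:dv}\\
\{q'(\psi)-q(\psi)\}^2&\le 2\,\{1+\log q(e^{\psi^2})\}\,\KL(q'\,|\,q).\label{eq:bv}
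\end{align}
The first is the Donsker--Varadhan inequality. The second is the weighted Pinsker inequality of Bolley and Villani \cite[Theorem 2.1]{bv}.

Limits are taken as $N\to\infty$. \emph{The state space, targets, kernels, tuning rule, test function and $d$ may all depend on $N$}; we say each time which constants are fixed. We use the following form of the martingale CLT \cite[Chapter 3]{hall}. If the predictable variations of a triangular array of martingales converge in probability to a constant $\sigma^2$, and the sums of the fourth moments of the increments tend to zero, then the terminal values converge weakly to $\Normal(0,\sigma^2)$.

\subsection{SMC Algorithm}

The targets are probability measures on a space $E$, linked by strictly positive potentials:
\[
\eta_k(dx)=G_{k-1}(x)\,\eta_{k-1}(dx),\qquad k\ge1.
\]
Thus $\eta_k(G_k)=1$. This normalisation serves only the analysis, since rescaling a potential does not affect the particles. For each $k\ge1$ we are given a jointly measurable family $(K_{k,u})_{u\in\mathsf U_k}$ of Markov kernels with
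\begin{equation}\label{eq:inv}
\eta_kK_{k,u}=\eta_k\quad\text{for every }u\in\mathsf U_k.
\end{equation}

The algorithm starts from i.i.d.\ particles $X_0^1,\dots,X_0^N$ with law $\eta_0$. Let $\FF_{k-1}$ contain everything simulated before step $k$. A \emph{tuning rule} is any sequence of $\FF_{k-1}$-measurable random probability measures $q_k^N$ on $\mathsf U_k$. At step $k$, conditionally on $\FF_{k-1}$ and independently for $1\le i\le N$:
\begin{enumerate}
\item draw a parent $A_k^i=j$ with probability proportional to $G_{k-1}(X_{k-1}^j)$;
\item independently draw an input $U_k^i\sim q_k^N$;
\item draw $X_k^i\sim K_{k,U_k^i}(X_{k-1}^{A_k^i},\cdot)$.
\end{enumerate}
The \emph{perfect} algorithm uses deterministic laws $q_k$ in place of $q_k^N$. They are chosen for the analysis and need not be known. The estimators are
\[
\eta_k^N=\frac1N\sum_{i=1}^N\delta_{X_k^i},\qquad Z_k^N=\prod_{j=0}^{k-1}\eta_j^N(G_j),\qquad \gamma_k^N=Z_k^N\eta_k^N.
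\]
With our normalisation, $Z_k^N$ is the estimated normalising constant divided by its true value, and $\gamma_k^N$ estimates $\eta_k$.

The ideal kernel is $M_k=\int q_k(du)K_{k,u}$. We also set
\[
Q_{k,u}f=G_{k-1}\,K_{k,u}f,\qquad Q_k=\int q_k(du)\,Q_{k,u},\qquad Q_k^N=\int q_k^N(du)\,Q_{k,u},
\]
and $Q_{k:n}=Q_{k+1}\cdots Q_n$, with $Q_{n:n}$ the identity. By \eqref{eq:inv}, each of $Q_{k,u}$, $Q_k$ and $Q_k^N$ maps $\eta_{k-1}$ to $\eta_k$. Given $\FF_{k-1}$, the particles $X_k^i$ are i.i.d.\ with law
\[
\Phi_k^N=\eta_{k-1}^NQ_k^N\big/\eta_{k-1}^N(G_{k-1}),\qquad \Phi_0^N=\eta_0.
\]
The local error is $V_k^N=\eta_k^N-\Phi_k^N$. Finally, put $\bar\phi=\phi-\eta_n(\phi)$ and
\begin{equation}\label{eq:S}
S_n(\phi)=\sum_{k=0}^nZ_k^N\,V_k^N(Q_{k:n}\phi),\qquad \sigma_n^2(\phi)=\sum_{k=0}^n\Var_{\eta_k}(Q_{k:n}\phi).
\end{equation}
For the perfect algorithm, the error of $\gamma_n^N(\phi)$ is exactly the martingale $S_n(\phi)$. The asymptotic variances of $\gamma_n^N(\phi)$ and $\eta_n^N(\phi)$ are then $\sigma_n^2(\phi)$ and $\sigma_n^2(\bar\phi)$ \cite{delmoral}.

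\section{Motivating Examples}\label{sec:ex}

\subsection{Random Walk Metropolis}

Let $\eta_k$ have a positive density $\pi_k$ on $\R^m$. For $u\in\R^m$, let $K_{k,u}$ propose $y=x\pm u$ with equal probabilities and accept with probability $\min\{1,\pi_k(y)/\pi_k(x)\}$. The proposal is reversible for Lebesgue measure, so \eqref{eq:inv} holds. If $q$ is symmetric, $\int q(du)K_{k,u}$ is exactly the RWM kernel with increment law $q$.

A move made of $J$ such steps, or a Metropolis-within-Gibbs sweep, is covered by letting $u$ list all the increments. One may also compose with any untuned invariant kernel.

\subsection{Random Directions and Random Parameters}

Hit-and-run and slice sampling along a random direction are mixture kernels, with $u$ the direction. So is the random-scan Gibbs sampler with tuned selection probabilities.

Any family of invariant kernels, Langevin and Hamiltonian kernels included, gives a mixture kernel when each particle draws its own tuning parameter, in the spirit of \cite{buchholz,fearnhead}. If it draws $u\sim\Normal(\theta,\tau^2I_d)$ around a tuned value $\theta$, two values $\theta,\theta'$ give input laws at divergence $|\theta-\theta'|^2/(2\tau^2)$. Without such randomisation the input laws are point masses, the divergence is infinite, and our bounds say nothing.

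\section{Results for Adaptive SMC without Mixing}\label{sec:fixed}

\subsection{Assumptions}

The results for general tuning rules need only the following condition.
\begin{itemize}
\item[(\textbf{A1})] There is a constant $g$ such that $G_k\le g$ for all $k$.
\end{itemize}
Necessarily $g\ge1$. We write
\[
v_n=(n+1)g^{2n},\qquad H_n=\sum_{k=1}^n\KL(q_k^N\,|\,q_k).
\]
As in \cite{bjkt}, a rule is \emph{based on summary statistics} if there are functions $\xi_k:E\to\R^d$ and laws $q_{k,\theta}$, indexed by a convex set containing the range of $\xi_k$, such that
\[
q_k^N=q_{k,\theta_k^N},\quad \theta_k^N=\eta_{k-1}^N(\xi_k);\qquad q_k=q_{k,\theta_k},\quad\theta_k=\eta_{k-1}(\xi_k).
\]
\begin{itemize}
\item[(\textbf{A2})] The rule is based on statistics with values in $[-1,1]^d$, and $\KL(q_{k,\theta}\,|\,q_k)\le L^2|\theta-\theta_k|^2$ for all $k$ and $\theta$.
\item[(\textbf{A3})] There is $\lambda>0$ such that $\eta_{k-1}\big(\exp\{\langle a,\xi_k-\theta_k\rangle^2/\lambda\}\big)\le2$ for all $k$ and all unit vectors $a\in\R^d$.
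\end{itemize}
Condition (A3) is used only when $d>N$.

\subsection{Error Bound and Weak Law of Large Numbers}

\begin{theorem}\label{thm:main}
Assume (A1). Consider any tuning rule, any $N\ge1$, $n\ge0$ and any measurable $\phi$ with $|\phi|\le1$. There is a random variable $Y\ge0$ with $\E[e^Y]\le\sqrt2$ such that, almost surely,
\begin{align}
\{\gamma_n^N(\phi)-\eta_n(\phi)\}^2&\le\frac{4v_n}{N}\,(Y+H_n),\label{eq:main1}\\
\{\gamma_n^N(\phi)-\eta_n(\phi)-S_n(\phi)\}^2&\le\frac{8v_n}{N}\,(1+Y)\,H_n.\label{eq:main2}
\end{align}
\end{theorem}

\begin{cor}[WLLN]\label{cor:wlln}
Under the same conditions,
\begin{equation}\label{eq:mse}
\E\big[\{\eta_n^N(\phi)-\eta_n(\phi)\}^2\big]\le\frac{16v_n}{N}\,(1+\E[H_n]).
\end{equation}
If $n,g$ are fixed and $H_n/N\to0$ in probability, then $Z_n^N\to1$ and $\eta_n^N(\phi)-\eta_n(\phi)\to0$ in probability.
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm:main}]
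Let $f_k=Q_{k+1}^N\cdots Q_n^N\phi$. Since $Z_k^N\Phi_k^N=\gamma_{k-1}^NQ_k^N$, we have $Z_k^NV_k^N(f_k)=\gamma_k^N(f_k)-\gamma_{k-1}^N(f_{k-1})$ for $k\ge1$. By invariance, $\eta_0(f_0)=\eta_n(\phi)$ for every realisation of the particles. Hence
\begin{equation}\label{eq:tele}
\gamma_n^N(\phi)-\eta_n(\phi)=\sum_{k=0}^nZ_k^N\,V_k^N(f_k).
\end{equation}
For a deterministic sequence $u=(u_1,\dots,u_n)$, define
\[
S^u=\sum_{k=0}^nZ_k^N\,V_k^N(f_k^u),\qquad f_k^u=Q_{k+1,u_{k+1}}\cdots Q_{n,u_n}\phi .
\]
Put $q^N=q_1^N\otimes\dots\otimes q_n^N$ and $q=q_1\otimes\dots\otimes q_n$, so that $\KL(q^N\,|\,q)=H_n$. For each realisation, Fubini's theorem gives $f_k=\int q^N(du)f_k^u$ and $Q_{k:n}\phi=\int q(du)f_k^u$. Therefore
\begin{equation}\label{eq:mix}
\gamma_n^N(\phi)-\eta_n(\phi)=\int q^N(du)\,S^u,\qquad S_n(\phi)=\int q(du)\,S^u.
\end{equation}

Fix $u$. The functions $f_k^u$ are deterministic and $Z_k^N$ is $\FF_{k-1}$-measurable. So, under the law of the \emph{adaptive} algorithm, $S^u$ is a sum of $(n+1)N$ martingale increments
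\[
N^{-1}Z_k^N\{f_k^u(X_k^i)-\Phi_k^N(f_k^u)\}.
\]
As $Z_k^N\le g^k$ and $|f_k^u|\le g^{n-k}$, each increment lies in a predictable interval of length $2g^n/N$. Hoeffding's lemma gives $\E[e^{tS^u}]\le\exp\{t^2v_n/(2N)\}$ for all real $t$. Let $\psi(u)=S^u\sqrt{N/(4v_n)}$ and let $\zeta$ be an independent standard normal variable. Then
\[
\E[e^{\psi(u)^2}]=\E[e^{\sqrt2\,\zeta\,\psi(u)}]\le\E[e^{\zeta^2/4}]=\sqrt2 .
\]
Since $q$ is deterministic, $Y=\log\int q(du)\,e^{\psi(u)^2}$ satisfies $Y\ge0$ and $\E[e^Y]\le\sqrt2$.

Now apply \eqref{eq:dv} and \eqref{eq:bv} for each realisation, with $q'=q^N$. They give
\[
q^N(\psi)^2\le q^N(\psi^2)\le H_n+Y,\qquad \{q^N(\psi)-q(\psi)\}^2\le2(1+Y)H_n.
\]
By \eqref{eq:mix}, these are \eqref{eq:main1} and \eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wlln}]
We have $\eta_n^N(\phi)-\gamma_n^N(\phi)=(1-Z_n^N)\eta_n^N(\phi)$, and so
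\begin{equation}\label{eq:norm}
|\eta_n^N(\phi)-\eta_n(\phi)|\le|\gamma_n^N(\phi)-\eta_n(\phi)|+|\gamma_n^N(1)-1|.
\end{equation}
Apply \eqref{eq:main1} to $\phi$ and to $1$, and use $\E[Y]\le1$.
\end{proof}

\begin{rem}
The $N$ particles together use inputs at divergence $NH_n$ from those of the perfect algorithm. The bound involves only $H_n$ because \eqref{eq:tele} is linear in each tuned kernel.
\end{rem}

\subsection{Central Limit Theorem}

\begin{theorem}[CLT]\label{thm:clt}
Assume (A1) with $n,g$ fixed, and let $|\phi|\le1$. Consider any tuning rule for which $H_n\to0$ in probability.
\begin{itemize}
\item[(i)] If $\sigma_n^2(\phi)\to\sigma^2$, then $\sqrt N\,\{\gamma_n^N(\phi)-\eta_n(\phi)\}\Rightarrow\Normal(0,\sigma^2)$.
\item[(ii)] If $\sigma_n^2(\bar\phi)\to\sigma^2$, then $\sqrt N\,\{\eta_n^N(\phi)-\eta_n(\phi)\}\Rightarrow\Normal(0,\sigma^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
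By \eqref{eq:main2}, for (i) it suffices to treat $\sqrt N\,S_n(\phi)$. This martingale has $(n+1)N$ increments, each bounded by $2g^n/\sqrt N$. Its predictable variation is
\[
\sum_{k=0}^n(Z_k^N)^2\,\Var_{\Phi_k^N}(Q_{k:n}\phi).
\]
Let $f$ be deterministic and bounded uniformly in $N$. Corollary \ref{cor:wlln} and the bound $\E[V_k^N(f)^2]\le\|f\|_\infty^2/N$ show that $Z_k^N\to1$ and $\Phi_k^N(f)-\eta_k(f)\to0$ in probability. The predictable variation therefore tends to $\sigma^2$, and the martingale CLT applies. Part (ii) follows from $\eta_n^N(\bar\phi)=\gamma_n^N(\bar\phi)/Z_n^N$.
\end{proof}

For example, $q_k^N$ could be an increment law fitted to the particles by a neural network of any size. Consistency in the Kullback--Leibler sense is all that is needed.

\subsection{Large-Scale Adaptation}

\begin{theorem}\label{thm:large}
Assume (A1--2) with $n,g,L$ fixed, and let $|\phi|\le1$.
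\begin{itemize}
\item[(i)] For all $N$ and $d$,
\[
\E\big[\{\eta_n^N(\phi)-\eta_n(\phi)\}^2\big]\le\frac{16v_n}{N}\Big(1+16v_nL^2\frac dN\Big)^n .
\]
\item[(ii)] Suppose that $d=\OO(N)$, or that $d=o(N^2)$ and (A3) holds with $\lambda$ fixed. Then $H_n=\OP(d/N)$,
\[
\gamma_n^N(\phi)-\eta_n(\phi)=S_n(\phi)+\OP\big(\sqrt d/N\big),
\]
and \eqref{eq:law} holds. In particular $\eta_n^N(\phi)$ and $Z_n^N$ are consistent.
\item[(iii)] If $d=o(N)$, the conclusions of Theorem \ref{thm:clt} hold.
\end{itemize}
\end{theorem}

Applying \eqref{eq:mse} to each statistic loses a factor $1+\OO(d/N)$ at every step, which is too much when $d\gg N$. In that range we use the genealogy. Let $I_k^j$ be the \emph{family} of $j$, that is, the set of $i$ such that $X_k^i$ descends from $X_0^j$. Let $w_k$ be a jointly measurable version of $dq_k^N/dq_k$. Define weights along the ancestral lines by
\[
\ell_0^i=1,\qquad \ell_k^i=\ell_{k-1}^{A_k^i}\big/\max\{1,w_k(U_k^i)\}.
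\]
The next lemma says that, with these weights, the families contribute no more than $N$ independent draws from $\eta_k$ would.

\begin{lem}\label{lem:fam}
Assume (A1) and $q_p^N\ll q_p$ for $p\le k$. For every measurable $h\ge0$,
\begin{equation}\label{eq:prod}
\E\Big[\prod_{j=1}^N\Big(1+Z_k^N\sum_{i\in I_k^j}\ell_k^i\,h(X_k^i)\Big)\Big]\le\{1+\eta_k(h)\}^N .
\end{equation}
Moreover, $\E\big[(Z_k^N)^2\sum_j|I_k^j|^2\big]\le v_kN$.
\end{lem}

\begin{proof}
Write $\Pi_k(h)$ for the product in \eqref{eq:prod}. For $k\ge1$ let $T_{ij}=Z_k^N\ell_k^i\,h(X_k^i)\mathbf 1\{i\in I_k^j\}$. Given $\FF_{k-1}$, the rows of $(T_{ij})$ are i.i.d., and each row has at most one non-zero entry. Hence
\[
\Pi_k(h)=\sum_{B\subset\{1,\dots,N\}}\ \sum_{\iota}\ \prod_{j\in B}T_{\iota(j)j},
\]
where $\iota$ runs over the injections of $B$ into $\{1,\dots,N\}$. There are at most $N^{|B|}$ of them, so
\[
\E[\Pi_k(h)\mid\FF_{k-1}]\le\prod_{j=1}^N\big(1+N\,\E[T_{1j}\mid\FF_{k-1}]\big).
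\]
Since $Z_k^N=Z_{k-1}^N\eta_{k-1}^N(G_{k-1})$ and $w_k/\max\{1,w_k\}\le1$,
\begin{align*}
N\,\E[T_{1j}\mid\FF_{k-1}]&=Z_{k-1}^N\sum_{i\in I_{k-1}^j}\ell_{k-1}^i\int\frac{q_k^N(du)}{\max\{1,w_k(u)\}}\,Q_{k,u}h(X_{k-1}^i)\\
&\le Z_{k-1}^N\sum_{i\in I_{k-1}^j}\ell_{k-1}^i\,Q_kh(X_{k-1}^i).
\end{align*}
Thus $\E[\Pi_k(h)]\le\E[\Pi_{k-1}(Q_kh)]$. Iterating gives $\E[\Pi_k(h)]\le\E[\Pi_0(Q_{0:k}h)]=\{1+\eta_k(h)\}^N$.

For the second claim, given $\FF_{k-1}$ the family sizes $|I_k^j|$ are multinomial, with probabilities at most $g|I_{k-1}^j|/\{N\eta_{k-1}^N(G_{k-1})\}$. Therefore
\[
\E\Big[\sum_j|I_k^j|^2\,\Big|\,\FF_{k-1}\Big]\le N+\frac{g^2\sum_j|I_{k-1}^j|^2}{\eta_{k-1}^N(G_{k-1})^2}.
\]
So $b_k=N^{-1}\E[(Z_k^N)^2\sum_j|I_k^j|^2]$ satisfies $b_0=1$ and $b_k\le g^{2k}+g^2b_{k-1}$, which gives $b_k\le v_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Apply \eqref{eq:mse} at time $k$ to each coordinate of $\xi_{k+1}$ and use (A2). This gives
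\begin{equation}\label{eq:Hrec}
1+\E[H_{k+1}]\le(1+\E[H_k])\,(1+16v_kL^2d/N),\qquad H_0=0 .
\end{equation}
Part (i) follows from \eqref{eq:Hrec} and \eqref{eq:mse}. For $d=\OO(N)$, \eqref{eq:Hrec} also gives $\E[H_n]=\OO(d/N)$, which proves (iii). By \eqref{eq:main1}, \eqref{eq:main2} and \eqref{eq:norm}, all of (ii) follows from $H_n=\OP(d/N)$. It remains to prove this bound under (A3) along the indices $N$ for which $d>N$, given that $d=o(N^2)$.

We use induction on $k$. Suppose $H_k=\OP(d/N)$. Then $Z_k^N\to1$ in probability by Corollary \ref{cor:wlln}. Put $F=\xi_{k+1}-\theta_{k+1}$. By (A2), it suffices to show that $|\eta_k^N(F)|^2=\OP(d/N)$.

Let $\mathcal A$ be a $1/2$-net of the unit sphere of $\R^d$ with at most $5^d$ points, so that $|y|\le2\max_{a\in\mathcal A}\langle a,y\rangle$ for all $y$. Let $h_a=\exp\{\langle a,F\rangle^2/\lambda\}$. By \eqref{eq:prod} and (A3), $\E[\sum_{a\in\mathcal A}\Pi_k(h_a)]\le5^d3^N$. Since $\Pi_k(h_a)\ge1$ and $d>N$, Markov's inequality gives
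\begin{equation}\label{eq:net}
\max_{a\in\mathcal A}\log\Pi_k(h_a)=\OP(d).
\end{equation}
Below, sums over $j$ run over the non-empty families. The logarithm of a sum of positive terms is at least the average of their logarithms. Hence
\begin{equation}\label{eq:avg}
\log\Pi_k(h_a)\ge-N|\log Z_k^N|+\sum_j\frac1{|I_k^j|}\sum_{i\in I_k^j}\Big\{\log\ell_k^i+\frac{\langle a,F(X_k^i)\rangle^2}{\lambda}\Big\}.
\end{equation}
The descendants at time $k$ of any earlier particle all lie in one family. Each input therefore receives total weight at most one in the following sum:
\begin{equation}\label{eq:cost}
\sum_j\frac1{|I_k^j|}\sum_{i\in I_k^j}\log\frac1{\ell_k^i}\le\sum_{p=1}^k\sum_{i=1}^N\log^+w_p(U_p^i).
\end{equation}
As $w\log w\ge-1$, the inner sum on the right has conditional mean at most $N\{1+\KL(q_p^N\,|\,q_p)\}$ given $\FF_{p-1}$. By the conditional Markov inequality and the induction hypothesis, the right side of \eqref{eq:cost} is $\OP(d)$. Combining \eqref{eq:net}--\eqref{eq:cost} gives
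\[
\Lambda:=\max_{a\in\mathcal A}\sum_j\frac1{|I_k^j|}\sum_{i\in I_k^j}\langle a,F(X_k^i)\rangle^2=\OP(d).
\]
The second part of Lemma \ref{lem:fam} and $Z_k^N\to1$ give $\sum_j|I_k^j|^2=\OP(N)$. By the Cauchy--Schwarz inequality,
\[
|\eta_k^N(F)|^2\le\frac4{N^2}\max_{a\in\mathcal A}\Big\{\sum_{i=1}^N\langle a,F(X_k^i)\rangle\Big\}^2\le\frac{4\Lambda}{N^2}\sum_j|I_k^j|^2=\OP(d/N).
\]
This completes the induction.
\end{proof}

\section{Stability in Time}\label{sec:time}

The constants of Section \ref{sec:fixed} grow quickly with $n$, as is usual without mixing. We now remove this dependence when the ideal kernels contract. No ergodicity is assumed for the tuned kernels.

\subsection{Assumptions}

For a function $f$ evaluated at time $k$, write $\|f\|_s$ for its norm in $L^s(\eta_k)$, and call $f$ centred if $\eta_k(f)=0$. For a random variable $X$, write $\|X\|_{\PP,r}=\E[|X|^r]^{1/r}$. Fix $r\ge2$.
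\begin{itemize}
\item[(\textbf{A4})] There is $\alpha<1$ such that $g\,\|M_kf\|_s\le\alpha\|f\|_s$ for all $k$, all $s\in[2,4r]$ and all centred $f\in L^s(\eta_k)$.
\item[(\textbf{A5})] The rule is based on $d$ statistics, and each coordinate of $\xi_k-\theta_k$ has norm at most one in $L^{2r}(\eta_{k-1})$. Also, $\chi(q_{k,\theta}\,|\,q_k)\le L|\theta-\theta_k|$ whenever $L|\theta-\theta_k|\le1$.
\end{itemize}
We set $d_*=1+L^2d$. In this section $C$ denotes constants that depend only on $(g,\alpha,r)$.

Condition (A4) follows from a spectral gap. Suppose $M_k$ consists of $J$ steps of a kernel that contracts centred functions in $L^2(\eta_k)$ by the factor $1-\delta$. Interpolating the operator $f\mapsto M_kf-\eta_k(f)$ between $L^2$ and $L^\infty$ bounds its norm in $L^s$ by $2(1-\delta)^{2J/s}$. So (A4) holds with $\alpha=1/2$ as soon as
\begin{equation}\label{eq:J}
J\ge2r\,\delta^{-1}\log(4g).
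\end{equation}

\subsection{Time-Uniform Bounds}

Choose $\epsilon\in(0,1/2]$, depending only on $(g,\alpha)$, such that $\alpha'=(\alpha+g\epsilon)/(1-\epsilon)<1$. Put $\chi_k=\chi(q_k^N\,|\,q_k)$ and define decreasing events
\[
\Omega_k=\big\{\chi_j\le\epsilon\ \text{ and }\ |\eta_{j-1}^N(G_{j-1})-1|\le\epsilon\ \text{ for }1\le j\le k\big\}\in\FF_{k-1},
\]
with $\Omega_0$ the whole space.

\begin{theorem}\label{thm:unif}
Assume (A1) and (A4). For any tuning rule, all $n,N$ and all $\phi\in L^{2r}(\eta_n)$,
\begin{equation}\label{eq:unif}
\big\|\mathbf 1_{\Omega_n}\{\eta_n^N(\phi)-\eta_n(\phi)\}\big\|_{\PP,r}\le C\,\|\phi\|_{2r}/\sqrt N .
\end{equation}
If (A5) also holds, then $\PP(\Omega_n^c)\le C\,n\,(d_*/N)^{r/2}$ and
\begin{equation}\label{eq:lin}
\E\Big[\mathbf 1_{\Omega_n}\Big|\eta_n^N(\bar\phi)-\sum_{k=0}^nV_k^N(Q_{k:n}\bar\phi)\Big|\Big]\le C\,\|\phi\|_{2r}\,\frac{\sqrt{d_*}}{N}.
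\end{equation}
\end{theorem}

\begin{proof}
By (A1), \eqref{eq:inv} and Jensen's inequality, $\|Q_{k,u}f\|_s\le g\|f\|_s$. If $f$ is centred, so are $Q_{k,u}f$ and $Q_kf$, and (A4) gives $\|Q_kf\|_s\le\alpha\|f\|_s$ for $s\in[2,4r]$.

\emph{Step 1: the mean law of a particle.} Let $D_k$ be the supremum of $\E[\mathbf 1_{\Omega_k}\eta_k^N(h)]=\E[\mathbf 1_{\Omega_k}\Phi_k^N(h)]$ over $h\ge0$ with $\|h\|_2\le1$. By monotone convergence we may take $h$ bounded. On $\Omega_k$, the Cauchy--Schwarz inequality in $u$ gives
\[
Q_k^Nh\le\eta_k(h)\,G_{k-1}+h',\qquad h'=|Q_k(h-\eta_k(h))|+\epsilon\Big\{\int q_k(du)\,(Q_{k,u}h)^2\Big\}^{1/2}.
\]
The function $h'$ is deterministic and $\|h'\|_2\le\alpha+g\epsilon$. On $\Omega_k$ we get $\Phi_k^N(h)\le1+\eta_{k-1}^N(h')/(1-\epsilon)$, so $D_k\le1+\alpha'D_{k-1}$. Since $D_0\le1$, we have $D_k\le1/(1-\alpha')$ for all $k$. In particular, the integrals below are almost surely finite on $\Omega_k$.

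\emph{Step 2: local errors.} The Marcinkiewicz--Zygmund inequality, applied conditionally on $\FF_{k-1}$, and Step 1 give
\begin{equation}\label{eq:local}
\E[\mathbf 1_{\Omega_k}|V_k^N(f)|^r]\le CN^{-r/2}\,\E[\mathbf 1_{\Omega_k}\Phi_k^N(|f|^r)]\le CN^{-r/2}\|f\|_{2r}^r .
\end{equation}

\emph{Step 3: contraction.} Let $a_k$ be the supremum of $\|\mathbf 1_{\Omega_k}\eta_k^N(f)\|_{\PP,r}$ over centred $f$ with $\|f\|_{2r}\le1$. For such $f$ and $k\ge1$, on $\Omega_k$,
\begin{equation}\label{eq:step}
\eta_k^N(f)=V_k^N(f)+\frac{\eta_{k-1}^N(Q_kf)+\int q_k(du)\,\{w_k(u)-1\}\,\eta_{k-1}^N(Q_{k,u}f)}{\eta_{k-1}^N(G_{k-1})}.
\end{equation}
The integral is at most $\chi_kB_k(f)$ in absolute value, where
\[
B_k(f)^2=\int q_k(du)\,\eta_{k-1}^N(Q_{k,u}f)^2 .
\]
Each $Q_{k,u}f$ is deterministic and centred. Jensen's inequality and Fubini's theorem therefore give $\|\mathbf 1_{\Omega_{k-1}}B_k(f)\|_{\PP,r}\le g\,a_{k-1}$. By \eqref{eq:local} and \eqref{eq:step},
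\[
a_0\le CN^{-1/2},\qquad a_k\le CN^{-1/2}+\alpha'a_{k-1}.
\]
Hence $\sup_ka_k\le CN^{-1/2}$, which is \eqref{eq:unif}.

\emph{Step 4: feedback.} Under (A5), $\min\{\chi_k,1\}\le L|\theta_k^N-\theta_k|$. Minkowski's inequality in $L^{r/2}$ then gives
\begin{equation}\label{eq:chi}
\|\mathbf 1_{\Omega_{k-1}}\min\{\chi_k,1\}\|_{\PP,r}^2\le L^2d\,a_{k-1}^2\le Cd_*/N .
\end{equation}
Also $\|\mathbf 1_{\Omega_{k-1}}\eta_{k-1}^N(G_{k-1}-1)\|_{\PP,r}\le g\,a_{k-1}$. By Markov's inequality, $\PP(\Omega_{k-1}\setminus\Omega_k)\le C(d_*/N)^{r/2}$. Summing over $k$ bounds $\PP(\Omega_n^c)$.

\emph{Step 5: linearisation.} For centred $f$ put $R_k(f)=\eta_k^N(f)-V_k^N(f)-\eta_{k-1}^N(Q_kf)$. By \eqref{eq:step}, on $\Omega_k$,
\[
|R_k(f)|\le2\,|\eta_{k-1}^N(G_{k-1}-1)|\,|\eta_{k-1}^N(Q_kf)|+2\chi_kB_k(f).
\]
The Cauchy--Schwarz inequality, Step 3 and \eqref{eq:chi} give $\E[\mathbf 1_{\Omega_k}|R_k(f)|]\le C\|f\|_{2r}\sqrt{d_*}/N$. The difference in \eqref{eq:lin} equals $\sum_{k=1}^nR_k(Q_{k:n}\bar\phi)$, and $\|Q_{k:n}\bar\phi\|_{2r}\le2\alpha^{n-k}\|\phi\|_{2r}$. Summing proves \eqref{eq:lin}.
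\end{proof}

\subsection{Central Limit Theorems}

\begin{theorem}\label{thm:longclt}
Assume (A1) and (A4--5) with $g,\alpha,r$ fixed. Let $n\ge1$, $d$ and $L$ depend on $N$.
\begin{itemize}
\item[(i)] If $d_*\,n^{2/r}=o(N)$, $\|\phi\|_{4r}\le1$ and $\liminf\sigma_n^2(\bar\phi)>0$, then
\[
\sqrt N\,\{\eta_n^N(\phi)-\eta_n(\phi)\}/\sigma_n(\bar\phi)\Rightarrow\Normal(0,1).
\]
\item[(ii)] If $d_*\,n=o(N)$ and $\liminf\sigma_n^2(1)/n>0$, then
\[
\sqrt N\,\log Z_n^N/\sigma_n(1)\Rightarrow\Normal(0,1).
\]
\end{itemize}
\end{theorem}

\begin{proof}
In both cases $\PP(\Omega_n)\to1$. In case (i) put $f_k=Q_{k:n}\bar\phi$. In case (ii) put
\[
f_k=Q_{k:n}1-1=\sum_{j=k}^{n-1}Q_{k:j}(G_j-1),
\]
so that $\|f_k\|_{4r}\le g/(1-\alpha)$. The $f_k$ are centred, and $\sigma^2=\sum_k\eta_k(f_k^2)$ is the variance in the statement. By the hypotheses, $\beta:=\sum_k\|f_k\|_{4r}^2=\OO(\sigma^2)$.

We first show that the quantity of interest is $\sum_kV_k^N(f_k)+o_{\PP}(\sigma/\sqrt N)$. In case (i) this follows from \eqref{eq:lin}. In case (ii), on $\Omega_n$,
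\[
\Big|\log Z_n^N-\sum_{j<n}\eta_j^N(G_j-1)\Big|\le\sum_{j<n}\eta_j^N(G_j-1)^2 .
\]
Apply \eqref{eq:unif} and \eqref{eq:lin} to each $G_j-1$. The total remainder has mean absolute value at most $Cn\sqrt{d_*}/N=o(\sqrt{n/N})$ on $\Omega_n$, as required.

It remains to treat the martingale $\sqrt N\sum_k\mathbf 1_{\Omega_k}V_k^N(f_k)$, revealed one particle at a time. On $\Omega_n$ its predictable variation is $\sum_k\Var_{\Phi_k^N}(f_k)$. By \eqref{eq:unif} and \eqref{eq:local},
\[
\|\mathbf 1_{\Omega_k}(\Phi_k^N-\eta_k)(f)\|_{\PP,r}\le C\|f\|_{2r}/\sqrt N.
\]
Taking $f=f_k$ and $f=f_k^2$ shows that the variation is $\sigma^2+\OP(\beta/\sqrt N)$. By Step 1 above, the fourth moments of the increments sum to at most $CN^{-1}\sum_k\|f_k\|_8^4\le C\beta^2/N$. After division by $\sigma$, the martingale CLT applies.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Verifying the Assumptions}

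We first consider a posterior with a product prior and one tuned scale per coordinate. The posterior may be multimodal.
\begin{itemize}
\item[(\textbf{B1})] The prior $\eta_0$ has a positive product density on $\R^m$, with $m\ge d$. The $j$-th statistic is a function of $x_j$ with values in $[-1,1]$. A move consists of $J$ RWM steps, or $J$ Metropolis-within-Gibbs sweeps, on the first $d$ coordinates, possibly composed with untuned invariant kernels. Given $\theta$, the increments are independent, and in coordinate $j$ they have law $\Normal(0,s_{k,j}(\theta^{(j)})^2)$. Here $\theta^{(j)}$ is the $j$-th coordinate of $\theta$, and $\log s_{k,j}$ is $\kappa$-Lipschitz on $[-1,1]$.
\end{itemize}

\begin{prop}
Assume (A1) and (B1). Then (A2) and (A3) hold up to time $n$, with $L^2=J\kappa^2e^{4\kappa}$ and $\lambda=8(1+2n\log_2g)$. In particular, for fixed $n,g,J,\kappa$, \eqref{eq:law} holds whenever $d=o(N^2)$, whatever the dimension $m$.
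\end{prop}

\begin{proof}
With $t=\log(s'/s)$,
\[
\KL\big(\Normal(0,s'^2)\,|\,\Normal(0,s^2)\big)=\tfrac12(e^{2t}-1-2t)\le t^2e^{2|t|}.
\]
Here $|t|\le2\kappa$, and summing over coordinates and steps gives (A2).

Let $y=\langle a,\xi_k-\eta_0(\xi_k)\rangle$ with $|a|=1$. Hoeffding's lemma and the Gaussian integration in the proof of Theorem \ref{thm:main} give $\eta_0(e^{y^2/4})\le\sqrt2$. As $\eta_{k-1}\le g^n\eta_0$, we get $\eta_{k-1}(e^{y^2/4})\le\sqrt2g^n$. Moreover $\langle a,\xi_k-\theta_k\rangle^2\le2y^2+2\eta_{k-1}(y^2)$. By Jensen's inequality,
\[
\eta_{k-1}\big(\exp\{\langle a,\xi_k-\theta_k\rangle^2/8\}\big)\le2g^{2n}=2^{\lambda/8}.
\]
A second use of Jensen's inequality gives (A3).
\end{proof}

Next we consider the full empirical covariance, with no truncation or regularisation.
\begin{itemize}
\item[(\textbf{B2})] The targets on $\R^m$ are $\eta_k\propto e^{-\Psi_k}$ with $\Psi_k\in C^2$. There are positive definite matrices $\Gamma_k$, unknown to the user, with $\Gamma_k\preceq\nabla^2\Psi_k\preceq\kappa\Gamma_k$ and $\kappa^{-1}\Gamma_{k-1}\preceq\Gamma_k\preceq\kappa\Gamma_{k-1}$. A move consists of $J$ RWM steps with increments $\Normal(0,\Sigma_{k-1}^N/m)$, where $\Sigma_{k-1}^N$ is the covariance matrix of $\eta_{k-1}^N$.
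\end{itemize}

\begin{prop}
Assume (A1) and (B2), and let $r\ge2$. There are constants $c_1(g,\kappa,r)$ and $c_2(r)$ such that, if $J\ge c_1m$, then (A4) holds with $\alpha=1/2$ and (A5) holds with $d_*\le c_2Jm^2$.
\end{prop}

\begin{proof}
The move is affine equivariant. At step $k$ we may thus use coordinates $y$ in which $\eta_{k-1}$ has mean zero and identity covariance. The Cram\'er--Rao and Brascamp--Lieb inequalities place this covariance between $(\kappa\Gamma_{k-1})^{-1}$ and $\Gamma_{k-1}^{-1}$. Hence $\kappa^{-2}I\preceq\nabla^2\Psi_k\preceq\kappa^2I$. For such a target, \cite[Theorem 1]{alpw} shows that RWM with increments $\Normal(0,I/m)$ contracts centred functions in $L^2$ by a factor $1-\delta$, with $\delta\ge10^{-4}\kappa^{-2}e^{-2\kappa^2}/m$. Now \eqref{eq:J} gives (A4).

Take $\xi_k=c\,(y,yy^\top)$, so that $d=m+m^2$. The moments of a coordinate of an isotropic log-concave law are bounded by constants that depend only on their order. So the moment condition in (A5) holds for some $c=c(r)>0$.

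Let $I+\Delta$ be the covariance that corresponds to $\theta$, and put $t=|\theta-\theta_k|/c$. If $3\sqrt J\,t\le1$, the Frobenius norm satisfies $\|\Delta\|_F\le t+t^2\le2t$, so $J\|\Delta\|_F^2\le1/2$. A Gaussian integral gives
\[
1+\chi(q_{k,\theta}\,|\,q_k)^2=\det(I-\Delta^2)^{-J/2}\le\exp\{J\|\Delta\|_F^2\}\le1+8Jt^2 .
\]
Thus (A5) holds with $L=3\sqrt J/c$.
\end{proof}

With $J\asymp m$, Theorem \ref{thm:longclt} applies to expectations once $N\gg m^3n^{2/r}$, and to the normalising constant once $N\gg m^3n$. These conditions do not involve the condition numbers of the matrices $\Gamma_k$.

\subsection{Sharpness of the Thresholds}

Consider a fixed model with $n=1$, $G_0\equiv1$, target $\eta$ and a single statistic $\xi$, satisfying (A2). Put $f=\xi-\eta(\xi)$ and $M_\theta=\int q_{1,\theta}(du)K_{1,u}$. Suppose that $\theta\mapsto M_\theta f(x)$ has three derivatives, bounded uniformly in $(x,\theta)$, and that
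\[
b:=\partial_\theta\,\eta(f\,M_\theta f)\big|_{\theta=\eta(\xi)}\ne0 .
\]
This says only that the lag-one autocovariance of the statistic depends on the parameter to first order. A simple case is the uniform law on $\{-1,1\}$ with $\xi(x)=x$ and a sign flip of probability $1/2-\theta/4$. Then $M_\theta f(x)=\theta x/2$ and $b=1/2$.

Now take the $d$-fold product of the model, each coordinate being tuned by its own statistic. Conditions (A1--3) hold with constants that do not depend on $d$, since divergences add over coordinates and Hoeffding's lemma applies.

\begin{prop}\label{prop:sharp}
In the product model let $\phi(x)=\sin\{d^{-1/2}\sum_{j=1}^df(x_j)\}$. If $d\to\infty$ and $|b|\sqrt d\le N$, then
\begin{equation}\label{eq:bias}
\E[\eta_1^N(\phi)]-\eta_1(\phi)=\big\{e^{-\eta(f^2)/2}+o(1)\big\}\,\sin\big(b\sqrt d/N\big).
\end{equation}
Consequently:
\begin{itemize}
\item[(i)] if $d/N\to c\in(0,\infty)$, then $\sqrt N\{\eta_1^N(\phi)-\eta_1(\phi)\}$ has no centred limit law;
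\item[(ii)] if $d/N\to\infty$, then the error is not $\OP(N^{-1/2})$;
\item[(iii)] if $d/N^2$ stays bounded away from zero, then $\eta_1^N(\phi)$ is inconsistent.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

\begin{rem}
The condition $nd_*=o(N)$ in Theorem \ref{thm:longclt}(ii) is sharp too. Take the sign-flip product model with $d\to\infty$ and $d\le N$, and repeat the following cycle of three steps.
\begin{enumerate}
\item Use the potential $1$ and make the tuned move.
\item Use the potential $1+\phi/2$ and draw exactly from the new target.
\item Use the potential $1/(1+\phi/2)$ and draw exactly from the uniform law.
\end{enumerate}
Conditions (A1) and (A4--5) hold with $g=2$, $\alpha=0$ and $L=1$, and $\sigma_n^2(1)\asymp n$. The cycles contribute i.i.d.\ terms to $\log Z_n^N$. Each term has second moment $\OO(1/N)$ by Theorem \ref{thm:large}(i). By \eqref{eq:bias} and the inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, its mean is at least a positive multiple of $\sqrt d/N$. So $\sqrt{N/n}\,\log Z_n^N$ has bounded variance and mean of order at least $\sqrt{nd/N}$. It has no centred limit unless $nd/N\to0$.
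\end{rem}

\subsection{The Autoregressive Kernel}

We return to the example of \cite[Section 6.2.3]{bjkt} and change one factor of its target. On $\R^d\times\R$, let $G_0\equiv1$ and
\[
\eta_0=\eta_1=\Normal(0,1)^{\otimes d}\otimes\mu,\qquad \mu(dz)\propto e^{-\mathbf 1\{z>0\}}\,\Normal(0,1)(dz).
\]
The initial particles are exact independent draws. Let $\hat\sigma_j^2$ be their average of $x_j^2$, and fix $\rho\in[0,1)$. From $(x,z)$ the kernel proposes
\[
x_j'=\rho x_j+\sqrt{1-\rho^2}\,\hat\sigma_j\zeta_j\quad(1\le j\le d),\qquad z'=\rho z+\sqrt{1-\rho^2}\,\zeta_0,
\]
where the $\zeta_j$ are independent standard normal variables. The proposal is accepted with the Metropolis--Hastings probability. The choice $\rho=0$ gives an adaptive independence sampler. We estimate the mean of $\phi(x,z)=\mathbf 1\{z>0\}$, which depends on no tuned coordinate.

\begin{prop}\label{prop:pcn}
Let $c_\rho=\arccos(\rho)/\{\pi(1+e^{-1})\}$.
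\begin{itemize}
\item[(i)] If $d/N\to c\in(0,\infty)$, then $\E[\eta_1^N(\phi)]-\eta_1(\phi)$ has a strictly positive limit. In particular $\eta_1^N(\phi)$ is inconsistent.
\item[(ii)] If $d/N\to0$, then $\E[\eta_1^N(\phi)]-\eta_1(\phi)\sim c_\rho\,e^{-1}(1-\rho^2)\,d/N$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{app:pcn}.
\end{proof}

For this kernel the mean squared error is thus of larger order than $1/N$ already when $\sqrt N\ll d\ll N$. In that range, mixture kernels satisfying (A2) still have the perfect CLT.

The proof identifies the cause. The tuned coordinates add an asymptotically Gaussian term $W$ to the logarithm of the acceptance ratio. Gaussian noise in that ratio preserves detailed balance if its mean is minus half its variance, which is the penalty of \cite{ceperley}. For the particles that were used in the tuning, the mean of $W$ is exactly zero.

\section{Summary}\label{sec:summ}

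For mixture kernels, the cost of adaptation is controlled by the divergence between the tuned and the ideal inputs of one particle. With $d$ tuned statistics the cost is $\sqrt d/N$, and this order is attained. When the tuned parameters enter the acceptance ratio, it can be $d/N$.

Three questions remain open. We have not treated adaptive temperatures or adaptive resampling times. We have proved \eqref{eq:law} for $d\gg N$ only over a fixed horizon. Finally, our results do not decide which of the two rates applies to Langevin or Hamiltonian kernels with a tuned mass matrix that is not randomised.

\appendix

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Let $\nu$ be the law of $X_1^1$ in the model with one coordinate. Since $S_1$ has mean zero and $H_1\le L^2\eta_0^N(f)^2$, inequality \eqref{eq:main2} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:tv}
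\sup_{|h|\le1}|\nu(h)-\eta(h)|=\OO(1/N).
\end{equation}
Next, $\nu(f)=\E[\eta_0^N(M_{\theta_1^N}f)]$ and $\theta_1^N-\theta_1=\eta_0^N(f)$. Let $h_p$ be the $p$-th derivative of $M_\theta f$ at $\theta_1$. Since $\eta(M_\theta f)=0$ for all $\theta$, the functions $h_0,h_1,h_2$ are centred. Taylor's formula gives
\[
\nu(f)=\E\Big[\eta_0^N(h_0)+\eta_0^N(h_1)\,\eta_0^N(f)+\tfrac12\eta_0^N(h_2)\,\eta_0^N(f)^2\Big]+\OO\big(\E|\eta_0^N(f)|^3\big)=\frac bN+\OO(N^{-3/2}).
\]
Put $t=d^{-1/2}$ and apply \eqref{eq:tv} to the real and imaginary parts of $e^{itf}-1-itf$, which are $\OO(t^2)$. We obtain
\[
\nu(e^{itf})=\eta(e^{itf})\Big[1+\frac{itb}{N}\{1+o(1)\}\Big].
\]

In the product model the parent index is uniform and independent of the particles. Given this index, the coordinates of $X_1^1$ are independent with law $\nu$. With $\omega=b\sqrt d/N\in[-1,1]$, the bias is therefore
\[
\mathrm{Im}\big\{\nu(e^{itf})^d-\eta(e^{itf})^d\big\}=\mathrm{Im}\big[\eta(e^{itf})^d\,\big(e^{i\omega\{1+o(1)\}}-1\big)\big].
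\]
Since $\eta(e^{itf})^d\to e^{-\eta(f^2)/2}$, this equals $e^{-\eta(f^2)/2}\sin\omega+o(|\omega|)$, which proves \eqref{eq:bias}.

Here $\E[H_1]\le L^2d/N$, so by \eqref{eq:mse} the mean squared error is $\OO(1/N+d/N^2)$. In case (i), the rescaled error is bounded in $L^2$ and its mean has a non-zero limit. Any limit law has that same mean. In cases (ii) and (iii), the mean squared error is of the order of the squared bias. By the Paley--Zygmund inequality, the absolute error exceeds a fixed multiple of $\sqrt d/N$ with probability bounded away from zero. \qed

\section{Proof of Proposition \ref{prop:pcn}}\label{app:pcn}

By exchangeability we may suppose that the parent $(x,z)$ of $X_1^1$ is $X_0^1$. The proposal is reversible for $\bigotimes_j\Normal(0,\hat\sigma_j^2)\otimes\Normal(0,1)$. So the acceptance probability is
\[
\min\big\{1,\exp(\mathbf 1\{z>0\}-\mathbf 1\{z'>0\}+W)\big\},\qquad W=\sum_{j=1}^dW_j,\quad W_j=\tfrac12(\hat\sigma_j^{-2}-1)(x_j'^2-x_j^2).
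\]
The $W_j$ are i.i.d.\ and independent of $(z,z')$.

For a standard normal pair with correlation $\rho$, each of the events $\{z\le0<z'\}$ and $\{z'\le0<z\}$ has probability $\arccos(\rho)/(2\pi)$. With $z\sim\mu$, their probabilities become $c_\rho$ and $c_\rho e^{-1}$. Subtracting the two accepted flows gives
\begin{equation}\label{eq:flux}
\E[\eta_1^N(\phi)]-\eta_1(\phi)=c_\rho\,\E[\psi(W)],\qquad \psi(w)=\min\{1,e^{w-1}\}-\min\{e^{-1},e^w\}.
\end{equation}
The function $\psi$ is bounded and continuous, and $\psi(w)=e^{-1}(e^w-1)$ on $[-1,1]$. Moreover,
\begin{equation}\label{eq:even}
\psi(w)+\psi(-w)=\begin{cases}2e^{-1}(\cosh w-1),&0\le w\le1,\\ (1-e^{-1})(1-e^{-w}),&w>1,\end{cases}
\end{equation}
which is positive for $w>0$.

We now find the law of $W$. Since $N\hat\sigma_j^2$ is chi-squared with $N$ degrees of freedom, each fixed moment of $\sqrt N(\hat\sigma_j^{-2}-1)$ is bounded for large $N$. Given the initial particles, $x_j'^2-x_j^2$ has mean $(1-\rho^2)(\hat\sigma_j^2-x_j^2)$. By exchangeability, $\E[x_j^2\mid\hat\sigma_j^2]=\hat\sigma_j^2$. Hence $\E[W_j]=0$ for large $N$.

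The first particle contributes a negligible amount to $\sqrt N(\hat\sigma_j^{-2}-1)$. This variable therefore converges, jointly with $(x_j,x_j')$, to a $\Normal(0,2)$ variable that is independent of a standard normal pair with correlation $\rho$. For that pair, $\E[(x'^2-x^2)^2]=4(1-\rho^2)$. By uniform integrability,
\begin{equation}\label{eq:mom}
N\,\E[W_j^2]\to2(1-\rho^2),\qquad \E[W_j^4]=\OO(N^{-2}).
\end{equation}

If $d/N\to c\in(0,\infty)$, Lyapunov's theorem gives $W\Rightarrow\Normal(0,2c(1-\rho^2))$. This law is symmetric and non-degenerate, so \eqref{eq:flux} and \eqref{eq:even} show that the bias has a positive limit. As $\phi$ is bounded, the estimator is inconsistent. This proves (i).

For (ii), $|\psi(w)-e^{-1}(w+w^2/2)|$ is at most a constant times $|w|^3$ on $\R$. We have $\E[W]=0$, and \eqref{eq:mom} gives $\E[W^2]\sim2(1-\rho^2)d/N$ and $\E|W|^3=\OO((d/N)^{3/2})$. Substituting in \eqref{eq:flux} proves (ii). \qed

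\end{document}
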